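# The price of local communication decisions in a multi-agent MDP problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents with independent dynamics and a coupled cost may pay to exchange their states. In the model of Sudhakara, Kartik, Jain and Nayyar, an exchange occurs when at least one agent requests it, and each agent decides without seeing the others' current states. We ask how much better the team could do if a supervisor who sees every state decided when to communicate. We make two assumptions: the cost is nonnegative and satisfies a four-point inequality with constant $K$, and the effect of past actions can be undone for $\Lambda$ times the cost already incurred. The optimal cost with local requests is then at most $113K^2(1+\Lambda)$ times the optimal supervised cost, for every number of agents, horizon and communication price. For two agents the factor is $15\sqrt K(1+\Lambda)$, and the order $\sqrt K$ is optimal. Neither assumption can be dropped. The result covers the tracking of uncontrolled states under norm or metric costs, and the excess cost of linear-quadratic teams. If the states are uncontrolled, the four-point inequality holds and the control cost must be zero, then local requests need at most twice as many exchanges in expectation. No smaller factor holds for all team sizes.

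## 1 Introduction

When communication is costly, a team must decide when to share information, and it must decide before the information is shared. Sudhakara et al. (2021) study this problem for two agents with independent dynamics. Each agent may request an exchange of states, and the exchange occurs, at a price $\rho$, if either of them does. They show that the agents' states remain independent given the common information, and they derive a dynamic program for the optimal strategies.

Under this rule, the joint histories on which nobody speaks form a product set. The histories on which communication is useful need not have a matching form. Suppose each of two agents sees a rare event with probability $p$, and they need to talk only when both see it. A supervisor watching both would order an exchange with probability $p^2$. The agents on their own must talk with probability at least $p$.

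In this paper, we ask when local requests are nearly as good as such a supervisor. We find that the loss is governed by the pattern in this example: one corner of a rectangle of joint states and actions costs much more than the other three. If that pattern is excluded and past actions can be undone, the loss is a constant factor that does not grow with the size of the team.

**Contributions** (i) Under a rectangle inequality with constant $K$ and a recoverability condition with constant $\Lambda$, we show that local requests lose a factor of at most $113K^2(1+\Lambda)$ for any number of agents, and at most $15\sqrt K(1+\Lambda)$ for two (Theorem 1). The proof converts any supervised strategy into a local one that uses a threshold rule and a deadline. (ii) We verify the assumptions for uncontrolled states, for tracking with movement costs, and for the excess cost of linear-quadratic teams (Corollaries 1 and 2). (iii) For uncontrolled states and a zero-cost constraint, we obtain the factor $2$ for every finite $K$ (Theorem 2). (iv) We show that the order $\sqrt K$ and the factor $2$ are optimal, and that neither assumption can be removed (Theorem 3).

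**Related Work** Costly communication in decentralized MDPs was studied by Xuan et al. (2001) and Goldman and Zilberstein (2004). The closest work is Sudhakara et al. (2021), whose model we use. Liu et al. (2026) and You and Zhang (2026) identify information structures under which joint communication and control design is tractable. These papers optimize within a given mechanism for deciding when to communicate, whereas we compare mechanisms.

Replacing a global trigger by local ones is a standard step in event-triggered control (Mazo and Tabuada, 2011) and in distributed monitoring (Sharfman et al., 2007). There the local conditions are chosen so that no global event is missed, which is conservative in general. Our rule may miss events, and we bound the cost of missing them. Meister et al. (2024) show that periodic communication beats local level triggers in a large single-integrator consensus problem. We know of no earlier bound for this model on the ratio between the optimal local and optimal supervised costs.

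Several ideas in the proofs come from elsewhere. Communicating once the accumulated cost reaches the price is the rent-or-buy principle (Karlin et al., 1988). Handling large individual deviations separately from the aggregate resembles the core–tail method in auction theory (Babaioff et al., 2014; Rubinstein and Weinberg, 2015). Lemma 3 adapts the stopping argument of Hoffmann-Jørgensen (1974), which Khare and Rajaratnam (2017) extended to metric semigroups. Our costs have no additive structure, so conditional probabilities take the place of partial sums. Theorem 2 uses symmetrization by an independent copy, together with the rectangular relations familiar from counting complexity (Dyer and Richerby, 2013).

**Notation** Superscripts index agents and subscripts index time. A symbol without a superscript collects all agents, and $-i$ refers to all agents except $i$. We write $X_{r:t}=(X_r,\dots,X_t)$ and $z_+=\max(z,0)$, and $\mathbb E[G;A]$ is the expectation of $G\mathbf 1_A$. Hats mark quantities that belong to the supervised problem.

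## 2 Problem Formulation

There are $n\ge2$ agents and $T$ time steps. Agent $i$ observes its own state, which follows
$$X^i_{t+1}=k^i_t(X^i_t,U^i_t,W^i_t).$$
All initial states and disturbances are mutually independent. Except in Corollary 2, each of them takes finitely many values. The state and action sets are arbitrary. We write $Y^i_t=(X^i_t,U^i_t)$.

**Local strategies:** At time $t$, agent $i$ first chooses a request $M^i_t\in\{0,1\}$, using its own history and everything made public so far. Let $M_t=\max_iM^i_t$. The requests become public, and if $M_t=1$ so does $X_t$. Each agent then chooses $U^i_t$ from its own history and the public information. For $n=2$ this is the model of Sudhakara et al. (2021).

**Supervised strategies:** Here $M_t$ may be any function of $(X_{1:t},U_{1:t-1})$. If $M_t=1$, every agent receives this whole history. If $M_t=0$, the agents learn only that there is no exchange. Each agent again chooses $U^i_t$ from what it knows.

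**Strategy optimization problem:** In both cases the objective is
$$\mathbb E\sum_{t=1}^T\big[c_t(Y_t)+\rho M_t\big],\qquad c_t\ge0,\quad\rho>0. \tag{1}$$
Let $J$ and $\hat J$ be its infima over local and supervised strategies. We take strategies to be deterministic, since fixing a random seed shows that randomization does not lower either infimum. A supervisor can imitate any local strategy, so $\hat J\le J$.

Let $Q_s(y)$ be the optimal local cost of steps $s+1,\dots,T$ when all agents know that $Y_s=y$, and let $\hat Q_s(y)$ be the supervised counterpart. Thus $Q_T=\hat Q_T=0$. We add a dummy step $0$ with $W^i_0=X^i_1$, so that $J=Q_0$ and $\hat J=\hat Q_0$. The optimal local cost just after an exchange is
$$V_t(x)=\inf_u\,[c_t(x,u)+Q_t(x,u)].$$

**Assumptions:** Let $K\ge1$. A nonnegative function $h$ with one argument per agent satisfies the *rectangle inequality with constant $K$* if
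$$h(v,w)\le K\,[\,h(v,w')+h(v',w')+h(v',w)\,] \tag{2}$$
for every split of the agents into two groups, all values $v,v'$ of the first group and all values $w,w'$ of the second.

**Assumption 1 (Rectangle inequality).** Each $c_t$ satisfies (2) as a function of $(y^1,\dots,y^n)$.

The following functions satisfy (2) with $K=1$:

- any nonnegative function of a single $y^i$;
- $\|\phi(y)\|$, for any norm and any $\phi(y)=\sum_i\phi_i(y^i)$, because $\phi(v,w)=\phi(v,w')-\phi(v',w')+\phi(v',w)$;
- $d(\phi_i(y^i),\phi_j(y^j))$ for any metric $d$, by the triangle inequality;
- any nonnegative, monotone, subadditive function of nonnegative local losses $\ell_1(y^1),\dots,\ell_n(y^n)$.

For $p\ge1$, their $p$-th powers satisfy (2) with $K=3^{p-1}$. Sums and maxima preserve (2) with the same $K$, however many terms they have.

**Assumption 2 (Recoverability).** There is a $\Lambda\ge0$ with the following property. Let $1\le r\le t\le T$. Let $(x_j,u_j)$ and $(x'_j,u'_j)$ be two runs with $x_r=x'_r$, the same disturbances and arbitrary actions. Then
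$$V_t(x_t)\le V_t(x'_t)+\Lambda\sum_{j=r}^{t-1}\big[c_j(x_j,u_j)+c_j(x'_j,u'_j)\big].$$

Section 5 verifies this directly from the system data for three classes of models.

## 3 Preliminary Results and a Local Triggering Rule

Throughout this section, fix a time $s<T$, a known pair $Y_s=y$, and a supervised strategy for the remaining steps. Let $\omega^i=W^i_{s:T-1}$. The variables $\omega^1,\dots,\omega^n$ are independent.

Until the next exchange, the strategy makes $U^i_t$ a function of $X^i_{s+1:t}$. Extend this function arbitrarily to histories on which it is not specified, and call the result agent $i$'s *silent plan*. Let $Y_t$ be the run in which every agent follows its silent plan to the end. Let $\hat Y_t$ and $\hat M_t$ be the supervised run with the same disturbances. Define
$$F_t=\sum_{j=s+1}^tc_j(Y_j),\qquad \hat F_t=\sum_{j=s+1}^t\big[c_j(\hat Y_j)+\rho\hat M_j\big],$$
with $F_s=\hat F_s=0$.

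**Lemma 1.** *$F_t$ is nondecreasing in $t$, and $\hat F_t\ge\min(\rho,F_t)$. Under Assumption 1, $F_t$ satisfies (2) as a function of $(\omega^1,\dots,\omega^n)$.*

*Proof.* Monotonicity holds because $c_j\ge0$. If the supervisor orders an exchange in $(s,t]$, then $\hat F_t\ge\rho$. Otherwise the two runs agree through time $t$, and $\hat F_t=F_t$. Finally, $Y^i_j$ depends only on $\omega^i$, so each term of $F_t$ satisfies (2). ∎

**The triggering rule:** Choose $a\in(0,\rho]$ and $\theta\in(0,1/4]$. Put
$$\beta_t=P(F_t\ge a),\qquad q^i_t=P(F_t\ge a\mid\omega^i).$$
The number $q^i_t$ depends on $\omega^i$ only through $X^i_{s+1:t}$. Agent $i$ can therefore compute it before making its request at time $t$. Define
$$\tau^i=\min\{t>s:q^i_t\ge\tfrac12\},\qquad D=\min\{t>s:\beta_t\ge\theta\},$$
where each minimum is $T+1$ if no $t\le T$ qualifies. The deadline $D$ is deterministic.

Agent $i$ follows its silent plan and requests an exchange at time $\min(\tau^i,D)$. The next exchange is then at
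$$\tau=\min(D,\tau^1,\dots,\tau^n),$$
provided $\tau\le T$. We write $\bar\tau=\min(\tau,T)$.

With many agents, the first to speak might usually be the one with the most misleading observation. The next lemma limits this effect. It bounds the probability of an exchange by a multiple of the probability that the threshold has really been reached.

**Lemma 2.** *Let $\pi=P(F_{\bar\tau}\ge a)$. Then*
$$\max\{\theta P(\tau\le T),\ \beta_{D-1}\}\le\frac{2\pi}{1-\theta}.$$

*Proof.* See Appendix A. ∎

The agents might also stay silent while their joint cost grows large. The rectangle inequality controls this.

**Lemma 3.** *Suppose Assumption 1 holds.*

*(a) If $n=2$, then $F_{\tau-1}\le3Ka$.*

*(b) For any $n$, if $\theta\le1/(16K)$, then $\mathbb E[F_{\tau-1};F_{\tau-1}\ge a]\le36K^2a\,\beta_{D-1}$.*

*Proof.* See Appendix B. ∎

Together, these lemmas compare the two strategies up to the next local exchange.

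**Proposition 1.** *Suppose Assumption 1 holds. Let $C_0=14\sqrt K$ if $n=2$, and $C_0=112K^2$ otherwise. Then $a$ and $\theta$ can be chosen, depending only on $n$, $K$ and $\rho$, so that*
$$\mathbb E F_{\tau-1}+\rho P(\tau\le T)\le C_0\,\mathbb E\hat F_{\bar\tau}. \tag{3}$$

*Proof.* Let $b=\mathbb E\min(\rho,F_{\bar\tau})$. By Lemma 1, $a\pi\le b\le\mathbb E\hat F_{\bar\tau}$. Note also that $\tau-1\le\bar\tau$.

For $n=2$, take $a=\rho/\sqrt K$ and $\theta=1/4$. Lemma 2 gives
$$\rho P(\tau\le T)\le\tfrac{32}3\rho\pi\le\tfrac{32}3\sqrt K\,b.$$
Lemma 3(a) gives $F_{\tau-1}\le3\sqrt K\rho$, and hence $F_{\tau-1}\le3\sqrt K\min(\rho,F_{\bar\tau})$. The left side of (3) is therefore at most $(\frac{32}3+3)\sqrt K\,b\le14\sqrt K\,b$.

For general $n$, take $a=\rho$ and $\theta=1/(16K)$. Then $2/(1-\theta)\le32/15$. Split $\mathbb EF_{\tau-1}$ according to whether $F_{\tau-1}<\rho$. By Lemmas 2 and 3(b), the left side of (3) is at most
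$$b+(36K^2+16K)\cdot\tfrac{32}{15}\rho\pi\le112K^2b.\qquad∎$$

## 4 Comparison with the Supervisor

When the local team communicates, the supervised run may already have used several exchanges and reached a different state. Assumption 2 accounts for this difference. The proof below charges each supervised step to only one local interval, so the factor does not compound over time.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\hat J\le J\le113K^2(1+\Lambda)\,\hat J$$
*for all $n$, $T$ and $\rho$. If $n=2$, then $J\le15\sqrt K(1+\Lambda)\,\hat J$.*

*Proof.* Let $C=(1+\Lambda)(C_0+1)$. We prove $Q_s\le C\hat Q_s$ by backward induction on $s$. Both sides vanish at $s=T$.

Fix $s<T$, a pair $y$ and a supervised strategy, and apply the rule of Section 3. If $\tau\le T$, the agents learn $X_\tau$ and can continue with a strategy whose cost is arbitrarily close to $V_\tau(X_\tau)$. Hence
$$Q_s(y)\le\mathbb EF_{\tau-1}+\rho P(\tau\le T)+\mathbb E[V_\tau(X_\tau);\tau\le T]. \tag{4}$$
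The silent and supervised runs have the same state at time $s+1$. On the event $\tau\le T$, Assumption 2, the definition of $V_\tau$ and the induction hypothesis give
$$\begin{aligned}V_\tau(X_\tau)&\le V_\tau(\hat X_\tau)+\Lambda(F_{\tau-1}+\hat F_{\tau-1})\\&\le c_\tau(\hat Y_\tau)+C\hat Q_\tau(\hat Y_\tau)+\Lambda(F_{\tau-1}+\hat F_{\tau-1})\\&\le\Lambda F_{\tau-1}+(1+\Lambda)\hat F_\tau+C\hat Q_\tau(\hat Y_\tau).\end{aligned}$$
Substituting into (4) and using (3), we obtain
$$Q_s(y)\le C\,\mathbb E\big[\hat F_{\bar\tau}+\hat Q_{\bar\tau}(\hat Y_{\bar\tau})\big]. \tag{5}$$

The event $\{\bar\tau=t\}$ and the supervised run through step $t$ are determined by $W_{s:t-1}$. Once these disturbances are fixed, the rest of the strategy is a supervised strategy started from $\hat Y_t$. Its conditional expected cost is therefore at least $\hat Q_t(\hat Y_t)$. So the expectation in (5) is at most the total cost of the supervised strategy. Taking the infimum over that strategy completes the induction, and $s=0$ gives the theorem. ∎

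**Remark 1.** Suppose the agents submit private reports, some rule decides from them whether to communicate, and only the decision is announced. This is a supervised strategy. Theorem 1 therefore bounds the gain from replacing the OR of the requests by secret unanimity, secret majority, or a threshold on the sum of private scores. For two agents with finite state and action sets, the dynamic program of Sudhakara et al. (2021) attains $J$. Under our assumptions it is thus within $15\sqrt K(1+\Lambda)$ of every such mechanism.

**Remark 2.** Theorem 1 also holds with discounting. Multiply the $t$-th term of (1) by $\lambda_t$, where $\lambda_1\ge\dots\ge\lambda_T\ge\lambda_{T+1}=0$, and read Assumption 2 with the weighted costs. Build the rule from the unweighted $F_t$. For a shorter horizon $T'$, the same rule stops at $\min(\tau,T'+1)$. Summing (3) over $s<T'\le T$ with weights $\lambda_{T'}-\lambda_{T'+1}$ gives its weighted version, and the induction is unchanged.

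## 5 Three Classes of System Models

**Uncontrolled states** If $k^i_t$ does not depend on the action, the two runs in Assumption 2 have the same states. So $\Lambda=0$.

**Movement costs** Let $X^i_t=(\xi^i_t,U^i_{t-1})$. Here $\xi^i_t$ is uncontrolled, and the action is a position in a space with metric $d_i$. Let
$$c_t=h_t(\xi_t,U_t)+\sum_id_i(U^i_{t-1},U^i_t).$$
Agents who know they are at positions $z$ can follow a strategy designed for positions $z'$. Only the cost of the first move changes, so
$$V_t(\xi,z)\le V_t(\xi,z')+\sum_id_i(z^i,z'^i).$$
For two runs with a common start, the last sum is at most their total movement cost. So $\Lambda=1$. Each movement term involves a single agent, so adding these terms preserves (2). Theorem 1 now gives the following.

**Corollary 1.** *Suppose the states are uncontrolled, and each $c_t$ is built by sums and maxima from $p$-th powers of the functions listed after Assumption 1. Then $J\le113\cdot9^{p-1}\hat J$. In the movement-cost model, with each $h_t$ of this form, $J\le226\cdot9^{p-1}\hat J$.*

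**Linear-quadratic teams** Let $X^i_{t+1}=A^i_tX^i_t+B^i_tU^i_t+W^i_t$. Let the cost be $X_t^\top G_tX_t+U_t^\top H_tU_t$, where $G_t\succeq0$ and $H_t\succ0$ may couple all agents. The initial states and disturbances are independent and have finite second moments, and the disturbances have mean zero. Their laws are otherwise arbitrary, and strategies are Borel functions. Let $J^{\rm free}$ be the optimal cost when exchanges are free.

**Corollary 2.** *For linear-quadratic teams,*
$$J-J^{\rm free}\le C\,(\hat J-J^{\rm free}),$$
*with $C=26$ for two agents and $C=1017$ for any number of agents.*

*Proof.* The centralized Riccati recursion gives gains $\Theta_t$ and matrices $\Gamma_t\succ0$. By completion of squares, every strategy has expected control cost
$$J^{\rm free}+\mathbb E\sum_t\big\|\Gamma_t^{1/2}(U_t-\Theta_tX_t)\big\|^2.$$
We apply Theorem 1 to $c_t(x,u)=\|\Gamma_t^{1/2}(u-\Theta_tx)\|^2$, which satisfies (2) with $K=3$.

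Suppose the state at time $t$ is shifted by a commonly known vector $\Delta_t$. Define $\Delta_{j+1}=(A_j+B_j\Theta_j)\Delta_j$, where $A_j$ and $B_j$ are the block-diagonal system matrices. The team can subtract $\Delta_j$ from the states, run its old strategy, and add $\Theta_j\Delta_j$ to the actions. Every cost term and every exchange is unchanged. Hence $Q_t$, $\hat Q_t$ and $V_t$ do not depend on their arguments, and $\Lambda=0$.

The proofs of Lemmas 1–3 apply to arbitrary independent disturbances, with conditional probabilities defined by integrating over the other agents. The proof of Theorem 1 uses finite supports only to make the value functions and the choice of continuation strategy in (4) measurable. Here the value functions are constant, and translates of one strategy serve all states. The constants are $15\sqrt3<26$ and $113\cdot9=1017$. ∎

## 6 Agents with a Zero-Cost Constraint

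We now treat $c_t=0$ as a hard constraint. Let $N$ and $\hat N$ be the infima of $\mathbb E\sum_tM_t$ over local and supervised strategies whose control cost is zero with probability one. In this setting a different rule gives a constant that does not depend on $K$.

**Theorem 2.** *If the states are uncontrolled and Assumption 1 holds for some finite $K$, then $N\le2\hat N$.*

*Proof.* Let $N_s(x)$ and $\hat N_s(x)$ be the corresponding infima for steps $s+1,\dots,T$ when $X_s=x$ is known. Both are zero for $s\ge T$. We prove $N_s\le2\hat N_s$ by backward induction.

Fix a zero-cost supervised strategy from $(s,x)$; if there is none, there is nothing to prove. Define $F_t$ as in Section 3, and let $S_t=\{\omega:F_t(\omega)=0\}$. By Lemma 1, if three corners of a rectangle lie in $S_t$, so does the fourth. Consequently, any two sections
$$S_t(\omega^i)=\{\omega^{-i}:(\omega^i,\omega^{-i})\in S_t\}$$
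for the same agent are equal or disjoint.

Draw an independent copy $\eta$ of $\omega$ and give it to all agents. Agent $i$ follows its silent plan. It requests an exchange at the first $t$ with $\eta\notin S_t$ or $(\omega^i,\eta^{-i})\notin S_t$, which it can check from its own states. Let $\tau$ be the time of the first request, or $T+1$ if there is none.

Consider the $2^n$ vectors whose $i$-th coordinate is $\omega^i$ or $\eta^i$, counted with multiplicity. Call them the *cube*. We use two facts.

**Fact 1:** $\tau>t$ if and only if the whole cube lies in $S_t$. The "if" direction holds because $S_t$ decreases in $t$. Conversely, let $\tau>t$. The sections $S_t(\omega^i)$ and $S_t(\eta^i)$ both contain $\eta^{-i}$, so they are equal for every $i$. Starting from $\eta$ and changing one coordinate at a time never leaves $S_t$.

**Fact 2:** If the cube does not lie in $S_t$, at most half of it does. If $S_t(\omega^i)=S_t(\eta^i)$ for all $i$, then membership is constant on the cube, so no vertex lies in $S_t$. Otherwise the two sections are disjoint for some $i$. Each edge in direction $i$ then has at most one endpoint in $S_t$.

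Swapping $\omega^i$ and $\eta^i$ for any set of agents preserves the joint law. By Fact 1 it also preserves $\tau$. Averaging over all swaps and using Fact 2 gives
$$P(\tau\le T,\ \omega\notin S_\tau)\ge\tfrac12P(\tau\le T).$$
On the event on the left, the supervisor has ordered an exchange in $(s,\tau]$, since it would otherwise pay $F_\tau>0$. Hence
$$P(\tau\le T)\le2\,\mathbb E\sum_{s<t\le\min(\tau,T)}\hat M_t.$$

By Fact 1, the local team incurs no control cost before $\tau$. At time $\tau\le T$ it learns $X_\tau$ and can choose a zero-cost action, because the supervised run has one in the same state. For each fixed $\eta$ this is a deterministic local rule. Averaging over $\eta$ and applying the induction hypothesis, we get
$$N_s(x)\le P(\tau\le T)+\mathbb EN_\tau(X_\tau)\le2\,\mathbb E\Big[\sum_{s<t\le\min(\tau,T)}\hat M_t+\hat N_\tau(X_\tau)\Big].$$
As in Theorem 1, the last expectation is at most the expected number of supervised exchanges. Taking the infimum over supervised strategies completes the induction. ∎

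## 7 Lower Bounds

**Problem setup** Let $h\ge0$ be a table on a finite set of joint states, and fix a product prior and a price $\rho$. We define a system $\mathcal S(h)$ with $T=1$. Each agent either plays a default action $*$ or names a joint state. In state $x$, the cost is

- $h(x)$ if all agents play $*$;
- $0$ if all agents name $x$;
- a penalty $L$ otherwise.

We choose $L\ge\max h$ so large that $L\,P(x)>\rho$ whenever $P(x)>0$. Assumption 2 holds with $\Lambda=0$. The *silent set* of a strategy consists of the states of positive probability in which there is no exchange.

**Lemma 4.** *If $h$ satisfies (2), so does the cost of $\mathcal S(h)$, with the same $K$. For every $h$, we have $\hat J\le\mathbb E\min(\rho,h)$. If a local strategy is optimal or has zero control cost, then its silent set is a product set, and either this set is a single state or all agents play $*$ throughout it.*

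*Proof.* See Appendix C. ∎

**Results** Part (b) below shows that every table violating the rectangle inequality by a large factor produces a large gap.

**Theorem 3.**

*(a) For every $K\ge1$, some two-agent system satisfying Assumptions 1 and 2 with $\Lambda=0$ has $J\ge\frac15\sqrt K\,\hat J$ and $J>0$.*

*(b) Let $h$ be any two-agent table that violates (2) for a given $K\ge8$. For some product prior and price, $\mathcal S(h)$ has $J\ge\frac12K^{1/3}\hat J$ and $J>0$.*

*(c) Without a bound on $\Lambda$, the ratio $J/\hat J$ is unbounded, even for $K=1$ and two agents with three states and two actions each.*

*(d) For every $n\ge2$, some system satisfying the hypotheses of Theorem 2 has $\hat N\le\frac12$ and $N\ge1-2^{-n}$.*

*Proof.* (a) Let $r=\lfloor2\sqrt K\rfloor$, so that $r\ge2$ and $\sqrt K\le r\le2\sqrt K$. Let each state be uniform on $\{1,\dots,r\}$, and let $\rho=r$. Set $h=3K$ on the diagonal and $h=1$ elsewhere. Then (2) holds, and $\hat J\le1+\rho/r=2$.

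Let $S^1\times S^2$ be the silent set of an optimal local strategy. If its probability is at most $9/16$, the exchanges cost at least $7r/16$. Otherwise $|S^1|+|S^2|>3r/2$, so the set contains more than $r/2$ diagonal states. It is not a single state, so by Lemma 4 the control cost is at least $3K/(2r)$. In both cases $J\ge7\sqrt K/16$.

(b) Choose a rectangle whose corner $(v,w)$ has value $g$ and whose other three values sum to less than $g/K$. Necessarily $v\ne v'$ and $w\ne w'$. Put $p=K^{-1/3}\le\frac12$ and $\rho=pg$. Give $v$ and $w$ probability $p$ each, and $v'$ and $w'$ probability $1-p$ each. Then
$$\hat J\le g/K+p^2\rho=2p^3g.$$
A product silent set that omits $(v,w)$, or is a single state, leaves an exchange probability of at least $p$. Any other silent set incurs the cost $g$ with probability $p^2$, by Lemma 4. Hence $J\ge p^2g$.

(c) See Appendix D.

(d) Use $\mathcal S(h)$ with independent uniform bits and $h(x)=x^1+\dots+x^n \bmod 2$. This table satisfies (2) with $K=1$. A supervisor can order an exchange exactly when $h=1$, so $\hat N\le\frac12$. A product set on which the parity is constant has at most one element. By Lemma 4, a zero-cost local strategy is silent in at most one state. ∎

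## 8 Conclusion

We compared local requests for communication with a supervisor who observes the whole team. When the cost satisfies a rectangle inequality and past actions are recoverable, the supervisor gains at most a factor that is independent of the number of agents, the horizon, the state spaces and the price. For two agents and bounded $\Lambda$, the worst-case factor is of order $\sqrt K$. For uncontrolled states under a zero-cost constraint, the worst-case factor over all team sizes is exactly $2$.

For large teams, our bounds place the worst-case growth in $K$ between $\sqrt K$ and $K^2$, and we have not determined it. The numerical constants in Theorem 1 are not optimized. The conversion starts from a supervised strategy, and we make no claim about the complexity of finding one.

## References

M. Babaioff, N. Immorlica, B. Lucier and S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. *FOCS*, 2014.

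M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing*, 42(3), 2013.

C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22:143–174, 2004.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186, 1974.

A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3, 1988.

A. Khare and B. Rajaratnam. The Hoffmann-Jørgensen inequality in metric semigroups. *Annals of Probability*, 45, 2017. arXiv:1610.02324.

X. Liu, H. You and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.

M. Mazo Jr. and P. Tabuada. Decentralized event-triggered control over wireless sensor/actuator networks. *IEEE Transactions on Automatic Control*, 56(10), 2011. arXiv:1004.0477.

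D. Meister, F. Aurzada, M. A. Lifshits and F. Allgöwer. Time- versus event-triggered consensus of a single-integrator multi-agent system. *Nonlinear Analysis: Hybrid Systems*, article 101494, 2024. arXiv:2303.11097.

A. Rubinstein and S. M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *ACM EC*, 2015.

I. Sharfman, A. Schuster and D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. *ACM Transactions on Database Systems*, 32(4), 2007.

S. Sudhakara, D. Kartik, R. Jain and A. Nayyar. Optimal communication and control strategies in a multi-agent MDP problem. arXiv:2104.10923, 2021. Journal version: *IEEE Transactions on Automatic Control*, 69(10):6959–6966, 2024.

P. Xuan, V. Lesser and S. Zilberstein. Communication decisions in multi-agent cooperation: Model and experiments. *International Conference on Autonomous Agents*, 2001.

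H. You and K. Zhang. Joint communication-control strategy optimization with partially nested information structures: The linear-quadratic case. arXiv:2608.13535, 2026.

## Appendix A Proof of Lemma 2

Let $\bar D=\min(D,T)$. List the pairs $(t,i)$ with $s<t\le\bar D$ in lexicographic order, and say that $(t,i)$ *fires* if $\tau^i=t$. Let $E_k$ be the event that the $k$-th pair is the first to fire. Put $p_k=\sum_{l\le k}P(E_l)$, and let $p$ be the probability that some listed pair fires.

Let $(t,i)$ be the $k$-th pair. Let $O_k$ be the event that no earlier pair belonging to another agent fires. Then $E_k=\{\tau^i=t\}\cap O_k$. The event $O_k$ depends only on $\omega^{-i}$, and $P(O_k^c)\le p_{k-1}$. For every $\omega^i$ with $\tau^i=t$, independence gives
$$P(F_t\ge a,\ O_k\mid\omega^i)\ge q^i_t-P(O_k^c)\ge\tfrac12-p_{k-1}.$$
On $E_k$ we have $\bar\tau=t$. Since $P(\tau^i=t)\ge P(E_k)$, it follows that
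$$P(E_k,\ F_{\bar\tau}\ge a)\ge(p_k-p_{k-1})\big(\tfrac12-p_{k-1}\big)_+.$$
Let $\psi(z)=\int_0^z(\frac12-v)_+\,dv$. The integrand is nonincreasing, so these lower bounds sum to at least $\psi(p)$.

If no listed pair fires, then $\bar\tau=\bar D$. This case contributes at least $(\beta_{\bar D}-p)_+$ to $\pi$. Put $m=\min\{\theta,\max(p,\beta_{\bar D})\}$. Since $\psi$ is nondecreasing and $1$-Lipschitz,
$$\pi\ge\psi(p)+(\beta_{\bar D}-p)_+\ge\psi\big(\max(p,\beta_{\bar D})\big)\ge\psi(m)\ge\frac{m(1-\theta)}2.$$

It remains to bound both quantities in the lemma by $m$. We have $\beta_{D-1}<\theta$ and $\beta_{D-1}\le\beta_{\bar D}$, so $\beta_{D-1}\le m$. For the other quantity there are two cases.

**Case I:** $D\le T$. Then $\beta_{\bar D}\ge\theta$, so $m=\theta\ge\theta P(\tau\le T)$.

**Case II:** $D=T+1$. Then $P(\tau\le T)=p$, and $\theta p\le\min(\theta,p)\le m$. ∎

## Appendix B Proof of Lemma 3

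For a given realization $\omega$, write $t=\tau(\omega)-1$. If $t=s$, then $F_t=0$ and the pointwise bounds below are trivial. Otherwise
$$t\le D-1\qquad\text{and}\qquad q^i_t(\omega^i)<\tfrac12\ \text{ for all }i. \tag{6}$$
Let $\eta$ denote an independent copy of the disturbances. When we evaluate $F_t$ at other vectors, the index $t$ stays fixed.

**Part (a).** With $\omega$ fixed, the events $\{F_t(\omega^1,\eta^2)<a\}$ and $\{F_t(\eta^1,\omega^2)<a\}$ are independent. By (6), each has probability greater than $\frac12$. Also $P(F_t(\eta)\ge a)<\theta\le\frac14$. So some value of $\eta$ makes all three costs smaller than $a$, and (2) gives $F_t(\omega)\le3Ka$.

**Part (b).** Write $F=F_{D-1}$ and $\beta=\beta_{D-1}<1/(16K)$. We reveal the agents' disturbances one agent at a time. Whenever the revealed part makes a large cost likely, we replace it by a harmless one. We show that there are few replacements, and that each has a bounded effect if all agents are silent.

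*Step 1: The replacements.* For a prefix $v=(v^1,\dots,v^k)$, let
$$R(v)=P\big(F(v,\eta^{k+1},\dots,\eta^n)\ge a\big).$$
The mean of $R$ over random prefixes of length $k$ is $\beta$. So for each $k$ we can fix a prefix $e_k$ of length $k$ with $R(e_k)\le\beta$. The prefix $e_0$ is empty.

Set $k_0=0$. Given $k_j$, let $k_{j+1}$ be the least $k$ with $k_j<k\le n$ and
$$R(e_{k_j},\omega^{k_j+1},\dots,\omega^k)\ge\tfrac14,$$
if there is one. Let $\nu$ be the last index $j$ for which $k_j$ is defined. Note that $\nu$ is defined without reference to $t$.

The event $\{\nu\ge j,\ k_j=l\}$ depends only on $\omega^1,\dots,\omega^l$. Conditional on this event, the sequence $R(e_l,\omega^{l+1},\dots,\omega^k)$, $k=l,\dots,n$, is a nonnegative martingale starting at a value at most $\beta$. By Doob's maximal inequality, it reaches $\frac14$ with probability at most $4\beta$. Therefore
$$P(\nu\ge j)\le(4\beta)^j. \tag{7}$$

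Define $\omega_{(j)}=(e_{k_j},\omega^{k_j+1},\dots,\omega^n)$, so that $\omega_{(0)}=\omega$. We have $R(\omega_{(\nu)})<\frac14$, either because no further replacement occurs or because $\omega_{(\nu)}=e_n$. On complete vectors, $R$ is the indicator of $\{F\ge a\}$. Hence
$$F_t(\omega_{(\nu)})\le F(\omega_{(\nu)})<a. \tag{8}$$

*Step 2: The effect of one replacement.* Fix $\omega$ and $j<\nu$, and let $k=k_{j+1}$. Let $v$ consist of the first $k-1$ coordinates of $\omega_{(j)}$. Then
$$\omega_{(j)}=(v,\omega^k,\omega^{>k}),\qquad\omega_{(j+1)}=(e_k,\omega^{>k}).$$
We have $R(v)<\frac14$, either by the minimality of $k$ or because $v=e_{k_j}$. Consider the four numbers
$$F_t(\eta^{<k},\omega^k,\eta^{>k}),\qquad F_t(v,\eta^k,\eta^{>k}),\qquad F_t(\eta),\qquad F_t(e_k,\eta^{>k}).$$
By (6) and $F_t\le F$, the probabilities over $\eta$ that they are at least $a$ are bounded by $\frac12$, $\frac14$, $\beta$ and $\beta$, respectively. These bounds sum to less than $1$. Fix a value of $\eta$ that makes all four numbers smaller than $a$.

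Apply (2) with agent $k$ in one group and all other agents in the second. The first three numbers are the other three corners, so
$$F_t(v,\omega^k,\eta^{>k})\le3Ka.$$
Now apply (2) with agents $1,\dots,k$ in one group. This gives
$$\begin{aligned}F_t(\omega_{(j)})&\le K\big[F_t(v,\omega^k,\eta^{>k})+F_t(e_k,\eta^{>k})+F_t(\omega_{(j+1)})\big]\\&\le4K^2a+KF_t(\omega_{(j+1)}).\end{aligned} \tag{9}$$
If $k=n$, the second group is empty and the first inequality is trivial.

*Step 3: The expectation.* If $\nu=0$, then $F_t(\omega)<a$ by (8). If $\nu\ge1$, then (8) and (9) give
$$F_t(\omega)\le K^\nu a+4K^2a\sum_{j=0}^{\nu-1}K^j\le5\nu K^{\nu+1}a.$$
Using (7) and $4K\beta\le\frac14$, we conclude that
$$\mathbb E[F_{\tau-1};F_{\tau-1}\ge a]\le5Ka\sum_{j\ge1}j(4K\beta)^j=\frac{20K^2a\beta}{(1-4K\beta)^2}\le36K^2a\beta.\qquad∎$$

## Appendix C Proof of Lemma 4

We first check (2). We may assume that both groups are nonempty. If one of the three corners on the right incurs the penalty, the inequality holds because no cost exceeds $L$. Otherwise there are two cases.

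**Case I:** All agents play $*$ at $(v',w')$. Since $(v,w')$ and $(v',w)$ incur no penalty, all agents play $*$ there as well. So all four corners use $*$, and (2) follows from the same inequality for $h$.

**Case II:** All agents name the true state $x$ at $(v',w')$. Since $(v,w')$ incurs no penalty, its state is also $x$ and all agents name $x$. Thus $v=v'$, and (2) is trivial.

For the bound on $\hat J$, let the supervisor order an exchange when $h(x)>\rho$. The agents name the state after an exchange and play $*$ otherwise. This costs $\mathbb E\min(\rho,h)$.

A local strategy has a silent set $\prod_iS^i$, where $S^i$ is the set of states of positive probability in which agent $i$ makes no request. Always communicating costs $\rho$, so by the choice of $L$ an optimal strategy never incurs the penalty. Neither does a strategy with zero control cost.

Suppose that at some silent state $x$, some agent does not play $*$. Then every agent $i$ names $x$ when it observes $x^i$ and silence. If some $S^j$ contained a second element, changing coordinate $j$ would give another silent state at which the other agents still name $x$. That would incur the penalty. So the silent set is $\{x\}$. ∎

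## Appendix D Proof of Theorem 3(c)

Let $0<p\le\frac12$, $\rho=1$, $L=1/p$ and $T=1+\lceil p^{-2}\ln(1/p)\rceil$. Each agent has states $\{0,1,\text{out}\}$ and actions $\{\text{stay},\text{go}\}$. The action go leads to the absorbing state out. At time $1$, and after each stay, an agent that is not out draws a fresh state, which equals $1$ with probability $p$ and $0$ otherwise. The cost is
$$c_t=L\Big[\mathbf 1\{U^1_t\ne U^2_t\}+\sum_i\mathbf 1\{X^i_t=0,\ U^i_t=\text{go}\}+\mathbf 1\{t=T,\ X^1_t\ne\text{out}\}\Big].$$
This is a metric term plus single-agent terms, so $K=1$.

A supervisor can order one exchange, at the first $t<T$ with $X_t=(1,1)$. Both agents go at that time and stay at all other times. Hence $\hat J\le1+L(1-p^2)^{T-1}\le2$.

Now fix a local strategy. For $t<T$, let $E_t$ be the event that $X_t=(1,1)$ and both agents go. These events are disjoint; let $z$ be the sum of their probabilities. Outside their union, either nobody goes before time $T$, or the first go incurs a penalty. In both cases the cost is at least $L$. So the expected cost is at least $L(1-z)$.

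Next, condition on the full history before time $t$, and suppose $E_t$ has positive conditional probability. That probability is then $p^2$. There are two cases.

**Case I:** Some agent requests an exchange when its current state is $1$. An exchange then occurs with conditional probability at least $p$.

**Case II:** Neither agent does. Then the state $(1,1)$ is silent, so agent 1 goes when it sees state $1$ and silence. The state $(1,0)$ therefore produces an exchange or a penalty.

In both cases the conditional expected cost of step $t$ is at least $p(1-p)\ge\frac L2p^2$. Taking expectations and summing over $t$ shows that the expected total cost is at least $Lz/2$.

Every local strategy thus costs at least $L\max(1-z,z/2)\ge L/3$. So $J/\hat J\ge1/(6p)$, which is unbounded as $p\to0$. ∎
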